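# Maximizing quadratic programs: paying only for the negative spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxQP is the problem of maximizing $x^TAx$ over $x\in\{-1,1\}^n$, where $A$ is symmetric with zero diagonal. Charikar and Wirth approximated it within $\Omega(1/\log n)$. We replace $n$ by the *index* of $A$. This is the least $h$ for which a nonnegative diagonal shift, of trace at most $h$ times the semidefinite optimum, leaves at most $h$ negative eigenvalues. For $h\ge3$ and index at most $h$, a randomized polynomial-time algorithm obtains, in expectation, a $1/(2\ln h-\ln\ln h+13)$ fraction of the semidefinite optimum. The denominator is best possible up to an additive constant.

It follows that the worst integrality gap is $(2+o(1))\ln k$ for matrices with at most $k$ negative eigenvalues, whatever their dimension. It is $(2/3+o(1))\ln m$ for matrices with at most $m$ nonzero entries.

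A second algorithm beats the integrality gap. On matrices with at most $k$ negative eigenvalues it achieves factor $\Omega(1/\log(2+k/r))$ in time $2^{O(r)}\mathrm{poly}(n)$, for any $r\ge1$. This is a constant factor in polynomial time when $k=O(\log n)$.

## 1. Introduction

We study how the approximability of a quadratic program depends on its spectrum. The input to MaxQP is a nonzero real symmetric $n\times n$ matrix $A$ with zero diagonal, and the task is to approximate

$$\mathsf{OPT}=\max\{x^TAx : x\in\{-1,1\}^n\}. \tag{1}$$

The standard semidefinite relaxation and its dual are

$$\mathsf{SDP}=\max\{\langle A,X\rangle : X\succeq0,\ X_{ii}=1\}=\min\{\operatorname{tr}D : D\text{ diagonal},\ D\succeq A\}. \tag{2}$$

Both optima are attained. We call $\mathsf{SDP}/\mathsf{OPT}$ the *gap*.

Charikar and Wirth [7] rounded (2) by sampling a Gaussian vector and truncating its large coordinates. Their factor is $\Omega(1/\log n)$, and related bounds on the gap appear in [12, 13]. Alon, Makarychev, Makarychev and Naor [1] showed that the gap can have order $\log n$. They also bounded it by $O(\log\vartheta)$, where $\vartheta$ is the Lovász number of the complement of the support graph of $A$. Arora *et al.* [4] proved quasi-NP-hardness of approximation within some power of $\log n$.

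The sharpest general bounds we know are due to Wu and Yang [17]. They proved that the gap is at most $\ln n-\ln\ln n+O(1)$ and at most $(2+o(1))\ln\vartheta$, and that both leading constants are optimal. Certain specially constructed graphs have gaps far below $\log\vartheta$ [17, 19]; our results do not subsume those examples.

These general bounds do not distinguish one strongly negative direction from many. For example, start with a form on a bipartite graph, where the gap is bounded, and add the off-diagonal part of a large penalty $-\Lambda(\sum_ix_i)^2$. The support becomes complete, and both bounds become logarithmic in $n$. On the other hand, Nesterov [14] obtains the factor $2/\pi$ for positive semidefinite forms in every dimension. This suggests that the loss should be governed by how many directions are strongly negative.

There are also algorithms whose running time is exponential in the number of large *positive* eigenvalues; see [2] and its references. They enumerate the directions in which the objective is convex. In our setting there may be $n-1$ such directions.

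### 1.1. Our results

The *index* $h(A)$ is the least integer $h\ge1$ for which there is a nonnegative diagonal matrix $\Delta$ such that

$$\operatorname{tr}\Delta\le h\cdot\mathsf{SDP}\qquad\text{and}\qquad A+\Delta\text{ has at most }h\text{ negative eigenvalues}. \tag{3}$$

Our first algorithm has expected value at least $\mathsf{SDP}/(2\ln h-\ln\ln h+13)$, where $h=\max\{3,h(A)\}$ (Theorem 1). We also construct instances of index at most $h$ whose gap is $2\ln h-\ln\ln h-O(1)$ (Theorem 2).

The index is bounded by several more familiar parameters (Lemmas 3 and 4).

| Parameter | Index at most | Gap at most, up to $+O(1)$ |
|---|---|---|
| $n_-$ negative eigenvalues | $n_-$ | $2\ln n_-$ |
| $n_+$ positive eigenvalues | $\lceil\sqrt{n_+}\,\rceil$ | $\ln n_+$ |
| $m$ nonzero entries | $2m^{1/3}+4$ | $\frac23\ln m$ |
| Lovász number $\vartheta$ | $\lceil\vartheta\rceil-1$ | $2\ln\vartheta$ |

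The leading constants in the first three rows are optimal, by Theorem 2. We know of no earlier guarantee for MaxQP that depends on $n_-$ alone. In terms of $m$, the bounds quoted above give $(1+o(1))\ln m$. Theorem 1 recovers both of those bounds, and we claim no improvement on [17] as a function of $n$ alone or of $\vartheta$ alone. The penalized bipartite example has index at most $4$, so it is approximated within a constant.

Our second algorithm spends time $2^{O(r)}\mathrm{poly}(n)$ to divide the number of negative eigenvalues by $r$ (Theorem 3). Let $t\ge3$, and suppose that a nonnegative diagonal shift of trace at most $t\cdot\mathsf{OPT}$ leaves at most $rt$ negative eigenvalues. Then the algorithm has factor $1/(2\ln t+O(\ln\ln t))$. In particular, polynomial time suffices for the factor

$$\Omega\left(\frac1{\log(2+n_-/\log n)}\right).$$

This is a constant for $n_-\le\log n$, although the gap on such instances can have order $\log\log n$.

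Several ingredients are classical. Lemma 1 is a regularized form of Lewis's change of density [11], and similar weights occur in [6]. Our use of it is in the spirit of the theorem of Kisliakov [10] and Pisier [16], which extends Grothendieck's theorem to quotients of $L_1$ by reflexive subspaces. The optimization in our rounding is one step of the concave–convex procedure [18]. Other borrowed ideas are credited where they are used.

### 1.2. Organization

Section 2 gives the rounding algorithm. Section 3 bounds the index, discusses MaxCut, and constructs the gap instances. Section 4 gives the algorithm that beats the gap, and Section 5 lists open problems.

## 2. Maximizing quadratic programs

As in [7], it is enough to find a good point $y\in[-1,1]^n$. If the $x_i$ are independent signs with means $y_i$, then the zero diagonal gives

$$\mathbf E[x^TAx\mid y]=y^TAy. \tag{4}$$

We write $\|y\|_M^2=y^TMy$ for $M\succeq0$. For a positive vector $w$, we write $\langle y,z\rangle_w=\sum_iw_iy_iz_i$, with norm $\|\cdot\|_w$. Also $a_+=\max\{a,0\}$. We describe convex optimization, eigendecomposition and Gaussian sampling as exact operations; each can be carried out to arbitrary precision in polynomial time.

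Zero rows of $A$ affect neither the optima nor the index, so we delete them. Every feasible $D$ in (2) then has a positive diagonal.

**ProjectQP** (with parameter $h\ge3$)

1. Compute optimal solutions $X$ and $D$ of (2).
2. Sample a centered Gaussian vector $z$ with covariance $X$.
3. Set $T=\sqrt{2\ln h-\ln\ln h+8}$.
4. Find $y\in[-T,T]^n$ maximizing $F(y)=y^TAy-\|y-z\|_D^2$.
5. Round $y/T$ to $x$ as in (4).

Put $L=D-A\succeq0$. Step 4 is a convex optimization problem, because

$$F(y)=2z^TDy-\|z\|_D^2-y^TLy. \tag{5}$$

If the term $y^TAy$ were dropped from $F$, step 4 would be the truncation used in [7].

**Theorem 1** *If $h\ge\max\{3,h(A)\}$, then* ProjectQP *returns $x\in\{-1,1\}^n$ with*

$$\mathbf E[x^TAx]\ge\frac{\mathsf{SDP}}{2\ln h-\ln\ln h+13}.$$

The index need not be known. Since $h(A)\le n$, we can run steps 3 and 4 for $h=3,\dots,n+2$ and round the best point $y/T$.

Truncation may move $z$ in a direction where $A$ is very negative. We will instead move $z$ within a subspace $W$ on which $A+\Delta$ is positive semidefinite. The first lemma supplies a suitable inner product.

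**Lemma 1** *Let $W\subseteq\mathbb R^n$ be a subspace of codimension $k$, and let $u\in\mathbb R^n$ be positive. There is a vector $w\ge u$ with $\sum_iw_i=k+\sum_iu_i$ such that the $w$-orthogonal complement $V$ of $W$ satisfies*

$$\|v\|_\infty\le\|v\|_w\qquad\text{for all }v\in V.$$

**Proof:** If $k=0$, take $w=u$. Otherwise, write $W$ as the kernel of a $k\times n$ matrix of rank $k$ with columns $b_1,\dots,b_n$. For positive $w$, define

$$M=\sum_i\frac{b_ib_i^T}{w_i},\qquad H(w)=\ln\det M+\sum_i(w_i-u_i\ln w_i).$$

Let $I$ index a basis among the $b_i$. Then $\ln\det M\ge\text{const}-\sum_{i\in I}\ln w_i$. Hence $H$ tends to infinity as $w$ leaves the compact subsets of $(0,\infty)^n$, and so it has a minimizer. At the minimizer,

$$w_i-u_i=\frac{b_i^TM^{-1}b_i}{w_i}\qquad\text{for all }i.$$

The right-hand sides are nonnegative and sum to $\operatorname{tr}(M^{-1}M)=k$. The same equations give $b_i^TM^{-1}b_i\le w_i^2$.

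Every $v\in V$ has the form $v_i=(b_i\cdot a)/w_i$ for some $a\in\mathbb R^k$, and then $\|v\|_w^2=a^TMa$. By Cauchy–Schwarz,

$$v_i^2\le\frac{(b_i^TM^{-1}b_i)(a^TMa)}{w_i^2}\le\|v\|_w^2.\qquad\square$$

**Lemma 2** *Let $W$ and $w$ be as in Lemma 1. Given $z\in\mathbb R^n$ and $T>0$, put $\beta=\big(\sum_iw_i(|z_i|-T)_+^2\big)^{1/2}$. There is a $c\in W$ with*

$$\|c\|_w\le\beta\qquad\text{and}\qquad\|z+c\|_\infty\le T+\beta.$$

**Proof:** Let $\xi_i=\operatorname{sign}(z_i)(|z_i|-T)_+$, so that $\|\xi\|_w=\beta$ and $\|z-\xi\|_\infty\le T$. Let $\Pi$ be the $w$-orthogonal projection onto $V$, and take $c=\Pi\xi-\xi$. Then $c\in W$ and $\|c\|_w\le\beta$. Moreover $z+c=(z-\xi)+\Pi\xi$, and Lemma 1 gives $\|\Pi\xi\|_\infty\le\|\Pi\xi\|_w\le\beta$. $\square$

These lemmas are needed only in the analysis, where they provide a good feasible point for step 4.

**Proof of Theorem 1:** Scale $A$ so that $\mathsf{SDP}=\operatorname{tr}D=1$. Since $\mathbf E[z^TLz]=\langle L,X\rangle=0$ and $L\succeq0$, we have $Lz=0$ almost surely.

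Take $\Delta$ satisfying (3), and let $W$ be a subspace of codimension at most $h$ on which $A+\Delta$ is positive semidefinite. Apply Lemma 1 with $u_i=\Delta_{ii}+T^2D_{ii}$. For $h\ge3$ we have $10\le T^2\le4h$, so $\sum_iw_i\le6h$.

Let $c$ and $\beta$ come from Lemma 2. Each $z_i$ is a standard normal variable, so

$$\mathbf E(|z_i|-T)_+^2\le\frac{2e^{-T^2/2}}{\sqrt{2\pi}}\int_0^\infty a^2e^{-Ta}\,da\le\frac{2e^{-T^2/2}}{T^3}.$$

Also $e^{-T^2/2}=e^{-4}\sqrt{\ln h}/h\le e^{-4}T/h$. Therefore

$$\mathbf E\beta^2\le\frac{12e^{-4}}{T^2}\le\frac1{4T^2}. \tag{6}$$

Because $c\in W$ and $w\ge u$,

$$c^TLc\le c^T(D+\Delta)c\le\beta^2\qquad\text{and}\qquad\|c\|_D\le\beta/T.$$

Put $\theta=T/(T+\beta)$, so that $0\le1-\theta\le\beta/T$. The point $\theta(z+c)$ is feasible in step 4. By (5), the maximizer $y$ satisfies

$$\begin{aligned}F(y)&\ge(2\theta-1)\|z\|_D^2+2\theta\,z^TDc-\theta^2c^TLc\\&\ge\|z\|_D^2-\frac{2\beta}T\big(\|z\|_D^2+\|z\|_D\big)-\beta^2.\end{aligned}$$

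We have $\mathbf E\|z\|_D^2=1$, and Jensen's inequality gives $\mathbf E\|z\|_D^4\le\sum_iD_{ii}\mathbf Ez_i^4=3$. Cauchy–Schwarz and (6) now yield

$$\mathbf E[y^TAy]\ge\mathbf EF(y)\ge1-\frac{\sqrt3+1+1/4}{T^2}\ge1-\frac3{T^2}.$$

By (4), and since $T^2\ge10$,

$$\mathbf E[x^TAx]\ge\frac1{T^2}\Big(1-\frac3{T^2}\Big)>\frac1{T^2+5}.\qquad\square$$

If $X$ and $D$ are merely feasible, with relative duality gap $\eta$, then $\mathbf E\|z\|_L^2=\eta$ and the bound on $\mathbf EF(y)$ changes by $O(\sqrt\eta)$. The slack in the last inequality absorbs a suitable inverse-polynomial $\eta$.

## 3. Observations

### 3.1. Bounding the index

Recall that $\vartheta$ is the least number for which some $Z\succeq0$ has $Z_{ii}=\vartheta-1$ for all $i$, and $Z_{ij}=-1$ whenever $a_{ij}\ne0$. It is at most the chromatic number of the support graph. In this subsection $D$ is optimal in (2) and $L=D-A$. A zero matrix has index $1$.

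**Lemma 3** $h(A)\le\min\{n_-,\ \lceil\sqrt{n_+}\,\rceil,\ \lceil\vartheta\rceil-1\}$.

**Proof:** For the first bound, take $\Delta=0$.

For the second, let $S=D^{-1/2}AD^{-1/2}$. This matrix has trace zero and $n_+$ positive eigenvalues, each at most $1$. Its negative eigenvalues therefore have total magnitude at most $n_+$. For $h=\lceil\sqrt{n_+}\,\rceil$, at most $h$ of them lie below $-h$. So $\Delta=hD$ satisfies (3).

The third bound follows [1]. The entrywise product of $Z$ and $L$ is positive semidefinite, and it equals $A+(\vartheta-1)D$. $\square$

The index can also be bounded from the diagonal blocks of a partition, with no information about the other entries.

**Lemma 4** *Suppose the variables are partitioned into $q$ sets, and the principal submatrices $A_1,\dots,A_q$ all have index at most $h_0$. Then $h(A)\le q(h_0+1)$. In particular, $h(A)\le2m^{1/3}+4$ if $A$ has $m$ nonzero entries.*

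**Proof:** Split a vector $y$ into its parts $y^{(1)},\dots,y^{(q)}$. The inequality $\|y\|_L^2\le q\sum_j\|y^{(j)}\|_L^2$ says that

$$A+(q-1)D\succeq q\bigoplus_jA_j.$$

Let $\Delta_j$ witness $h(A_j)\le h_0$, and put $\Delta=(q-1)D+q\bigoplus_j\Delta_j$. Then $A+\Delta$ has at most $qh_0$ negative eigenvalues. The blocks of $D$ are dual feasible for the $A_j$, so the semidefinite optima of the $A_j$ sum to at most $\mathsf{SDP}$. Hence $\operatorname{tr}\Delta\le q(h_0+1)\mathsf{SDP}$.

For the last claim, use two sets. The first consists of the rows with more than $m^{1/3}$ nonzero entries, of which there are at most $m^{2/3}$. The remaining rows induce a graph of chromatic number at most $m^{1/3}+1$. By Lemma 3, both blocks have index at most $\lceil m^{1/3}\rceil$. $\square$

For example, take any form supported on a $q$-colorable graph. Subtract the squares of $k\ge1$ arbitrary linear forms and discard the diagonal. Each color class gives a block with at most $k$ negative eigenvalues, so the index is at most $q(k+1)$.

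### 3.2. The relationship with MaxCut

A cut has *gain* $\delta$ if it contains a $1/2+\delta$ fraction of the total edge weight $\omega$. If $A$ is the negative of the weighted adjacency matrix, then $x^TAx$ is $4\omega$ times the gain of $x$.

Let $\delta$ be the optimal gain, and let $\Delta$ hold the weighted degrees. Then $A+\Delta\succeq0$ and $\operatorname{tr}\Delta=2\omega$, so $h(A)\le\lceil1/(2\delta)\rceil$. Theorem 1 thus contains the gain $\Omega(\delta/\log(1/\delta))$ of [7]; the optimal guarantee for each $\delta$ was found by O'Donnell and Wu [15]. Khot and O'Donnell [9] showed that improving this order is Unique-Games-hard. The same therefore holds for the order $1/\log h$ in Theorem 1, for large constant $h$.

The index can be bounded even when $\delta$ tends to zero. Suppose the edge weights are distances of negative type, such as $\ell_1$, Euclidean or squared Euclidean distances. By definition, $A$ is then positive semidefinite on the hyperplane $\sum_iy_i=0$. So $h(A)=1$, and ProjectQP finds a cut of expected gain at least $\delta/16$.

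### 3.3. Matching integrality gaps

The following instances force the variables to be nearly linear on a dense subset of a sphere. This idea underlies the lower bounds of [1, 9, 17]. We impose linearity through a few auxiliary variables, which keeps the matrix sparse.

**Theorem 2** *For every sufficiently large integer $K$ there is an instance with gap at least $K-3$ and*

$$h(A)=O(\sqrt K\,e^{K/2}),\quad n_-\le K^{O(1)}e^{K/2},\quad n_+\le n\le K^{O(1)}e^K,\quad m\le K^{O(1)}e^{3K/2}.$$

*Consequently, the supremum of the gap over instances of index at most $h$ is $2\ln h-\ln\ln h+O(1)$ for $h\ge3$.*

**Proof:** Let $d=K^2$. A coordinate of a uniform unit vector in $\mathbb R^d$ has density $\Theta(K)(1-a^2)^{(d-3)/2}$ at $a$. Integrating over $[K^{-1/2},K^{-1/2}+K^{-3/2}]$ shows that each cap $\{v:v\cdot\theta\ge K^{-1/2}\}$, with $\theta$ a unit vector, has measure at least

$$p=c_0K^{-1/2}e^{-K/2},$$

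where $c_0>0$ is an absolute constant.

Choose $N=\lceil K^3/p\rceil$ independent uniform unit vectors $v_i$. A fixed cap contains fewer than $pN/2$ of them with probability at most $e^{-K^3/8}$. The sphere has a $1/d$-net of size at most $(3d)^d=e^{O(K^2\ln K)}$. By a union bound, we can fix the $v_i$ so that for every unit vector $\theta$,

$$v_i\cdot\theta\ge\alpha:=K^{-1/2}-1/d\quad\text{for at least }pN/2\text{ values of }i. \tag{7}$$

Note that $d\alpha^2\ge K-1$.

Put $\lambda=2/p$, and define a quadratic form on $\mathbb R^d\times\mathbb R^N$ by

$$Q(g,y)=\frac{\|g\|_2^2}d-\frac\lambda N\sum_{i=1}^N(y_i-v_i\cdot g)^2.$$

If $y\in[-1,1]^N$ and $\sigma=\alpha\|g\|_2$, then (7) gives

$$Q(g,y)\le\frac{\sigma^2}{K-1}-(\sigma-1)_+^2\le\frac1{K-2}. \tag{8}$$

We also write $Q$ for the matrix of this form. Its trace is $1-2\lambda$. Its diagonal is negative, since by (7) the entry for each coordinate of $g$ is at most $1/d-\alpha^2$.

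Replace each variable by $\ell=\lceil2\lambda K^2\rceil$ copies, and set

$$A=\ell^{-2}\big(Q\otimes J_\ell-\operatorname{diag}(Q)\otimes I_\ell\big),$$

where $J_\ell$ is the all-ones matrix. Then $A$ has zero diagonal. For a vector $x$, let $(\bar g,\bar y)$ list its averages over the copies. If $x$ is a sign vector, then by (8),

$$x^TAx=Q(\bar g,\bar y)+\frac{2\lambda-1}\ell\le\frac1{K-2}+\frac1{K^2}\le\frac1{K-3}.$$

In the relaxation, give the $j$th standard basis vector to all copies of $g_j$, and give $v_i$ to all copies of $y_i$. Every penalty term vanishes, so $\mathsf{SDP}\ge1$. The gap is therefore at least $K-3$.

It remains to bound the parameters. For all real $x$ we have $x^TAx\ge Q(\bar g,\bar y)$, because the diagonal of $Q$ is negative. The right-hand side is nonnegative when $\bar y_i=v_i\cdot\bar g$ for all $i$, so $n_-\le N$.

Next, let $\Delta$ equal $\lambda/(N\ell)$ on each copy of each $y_i$, and zero elsewhere. Then $\operatorname{tr}\Delta=\lambda$ and $x^T\Delta x\ge(\lambda/N)\sum_i\bar y_i^2$. So $A+\Delta$ is positive semidefinite on the subspace $\bar g=0$, whose codimension is $d\le\lambda$. Hence $h(A)\le\lceil\lambda\rceil$. Finally, $n=\ell(N+d)$ and $m\le\ell^2(N+2Nd+d^2)$.

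Given a large $h$, take the largest $K$ with $\lceil\lambda\rceil\le h$. Then $K=2\ln h-\ln\ln h+O(1)$, and Theorem 1 supplies the matching upper bound. $\square$

## 4. Maximizing beyond the integrality gap

We now compare the output with $\mathsf{OPT}$ directly.

**Theorem 3** *There is a randomized algorithm that, given $A$, $r\ge1$ and $t\ge3$, runs in time $2^{O(r)}$ times a polynomial in the input size and has the following guarantee. Suppose some nonnegative diagonal $\Delta$ has $\operatorname{tr}\Delta\le t\cdot\mathsf{OPT}$, and $A+\Delta$ has at most $rt$ negative eigenvalues. Then the output $x\in\{-1,1\}^n$ satisfies*

$$\mathbf E[x^TAx]\ge\frac{\mathsf{OPT}}{2\ln t+O(\ln\ln t)}.$$

*The algorithm is not given $\Delta$, and the implied constants are absolute.*

Taking $\Delta=0$ and $t=3+n_-/r$ gives the factor $\Omega(1/\log(2+n_-/r))$.

We begin with some reductions. Increasing $t$ preserves the hypothesis, so we may assume that $\varepsilon=1/\ln t$ is below a small absolute constant. If $r<\varepsilon^{-5}$, then $h(A)\le\lceil t\ln^5t\rceil$, and Theorem 1 suffices. If $r>n$, exhaustive search suffices. So assume $\varepsilon^{-5}\le r\le n$.

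We have $\max|a_{ij}|\le\mathsf{OPT}\le n^2\max|a_{ij}|$. For the lower bound, fix $x_ix_j=\operatorname{sign}(a_{ij})$ and choose the other signs at random. The algorithm tries each scaling of $A$ with $\max|a_{ij}|=2^{-j}\varepsilon^2r$, for $0\le j\le\lceil2\log_2n\rceil$, and keeps the best solution for the original instance. All these scalings have entries of magnitude at most $n$. We analyze one for which

$$\varepsilon^2r\le\mathsf{OPT}\le2\varepsilon^2r. \tag{9}$$

The dual solution of Section 2 is replaced by a balanced diagonal scaling, reminiscent of Forster's [8]. Let $\psi(\lambda)=\ln\max\{1,\lambda\}$, applied to symmetric matrices through their eigenvalues.

**Lemma 5** *If all $|a_{ij}|\le n$, we can find in polynomial time a positive diagonal $D$ such that $S=D^{-1/2}AD^{-1/2}$ satisfies*

$$\psi(S)_{ii}\le D_{ii}\le\psi(S)_{ii}+2/n\qquad\text{for all }i.$$

**Proof:** Write $D_{ii}=e^{\tau_i}$, and consider the nonnegative function

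$$\Phi(\tau)=\tfrac12\operatorname{tr}\big(\psi(S)^2\big)+\sum_i(e^{\tau_i}-\tau_i/n).$$

The function $\phi=\psi^2/2$ is continuously differentiable, with $\lambda\phi'(\lambda)=\psi(\lambda)$. Also $\partial S/\partial\tau_i=-(E_iS+SE_i)/2$, where $E_i$ projects onto the $i$th coordinate. Hence

$$\partial_i\Phi=D_{ii}-\psi(S)_{ii}-1/n,$$

and we need a point with all $|\partial_i\Phi|\le1/n$.

Start at $\tau=0$. While some $|\partial_i\Phi|>1/n$, move $\tau_i$ by a fixed step $\eta\le\ln2$ in the descending direction. An entry $D_{ii}$ decreases only when it exceeds $2/n$, so it stays at least $1/n$. Thus $\|S\|\le n^3$. An entry increases only when it is below $\psi(S)_{ii}\le3\ln n$, so it stays at most $6\ln n$.

Since $\psi$ is 1-Lipschitz, $\|\psi(S)-\psi(S')\|_F\le\|S-S'\|_F$. So on this range $\partial_i\Phi$ has Lipschitz constant $n^{O(1)}$. For a suitable $\eta=n^{-O(1)}$, each move lowers $\Phi$ by at least $\eta/(2n)$. As $\Phi(0)\le n^{O(1)}$, the process stops after polynomially many moves. $\square$

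Fix this $D$. Let $\lambda_j$ be the eigenvalues of $S$, with orthonormal eigenvectors $q_j$. Put $\psi_j=\psi(\lambda_j)$ and $\rho=\sum_j\psi_j$, so that $\operatorname{tr}D\le\rho+2$. In the coordinates $\hat y_j=q_j\cdot D^{1/2}y$,

$$\|y\|_D^2=\sum_j\hat y_j^2\qquad\text{and}\qquad y^TAy=\sum_j\lambda_j\hat y_j^2.$$

Define $P\succeq0$ by $\|y\|_P^2=\sum_j(\lambda_j)_+\hat y_j^2$, and now let $L=P-A\succeq0$. For any $z$, the function

$$F_z(y)=y^TAy-\|y-z\|_P^2=2z^TPy-\|z\|_P^2-y^TLy$$

is concave and at most $y^TAy$. Finally, set

$$s=\sqrt{2\ln\big(240\,\varepsilon^{-4}(t+\rho/r)\big)}\qquad\text{and}\qquad T=s+1/s.$$

**SampleQP**

1. Compute $D$ by Lemma 5, and record the candidate $0$. Repeat steps 2 and 3 independently $\lceil e^{2r}\rceil$ times.
2. Draw independent $\hat z_j\sim N(0,1)$ for $\psi_j>\varepsilon$, and set the other $\hat z_j$ to $0$. Record a maximizer of $F_z$ over $[-1,1]^n$.
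3. Draw independent $\hat z_j\sim N(0,\psi_j)$. Find a maximizer $y$ of $F_z$ over $[-T,T]^n$, and record $y/T$.
4. Round the recorded point of largest value as in (4).

Step 2 is a form of subspace enumeration, as in [2]. It succeeds when $\rho$ is small.

**Lemma 6** *Assume (9) and $\rho\le(1-5\varepsilon)\mathsf{OPT}$. With probability at least $e^{-r}$, one execution of step 2 records a point of value at least $\varepsilon\,\mathsf{OPT}$.*

**Proof:** Let $x$ be an optimal sign vector, so that $\sum_j\hat x_j^2=\operatorname{tr}D\le\rho+2$. The set $J=\{j:\psi_j>\varepsilon\}$ has at most $\rho/\varepsilon$ elements. For $j\in J$,

$$\Pr\big[|\hat z_j-\hat x_j|\le\varepsilon\lambda_j^{-1/2}\big]\ge\frac{2\varepsilon}{\sqrt{2\pi\lambda_j}}\,e^{-(|\hat x_j|+1)^2/2}\ge\frac\varepsilon4\,e^{-\psi_j/2-\hat x_j^2}.$$

All these events hold with probability at least $(\varepsilon/4)^{\rho/\varepsilon}e^{-3\rho/2-2}$. This is at least $e^{-r}$, since $\rho\le2\varepsilon^2r$ and $r\ge\varepsilon^{-5}$. When they hold,

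$$\|x-z\|_P^2\le\varepsilon^2|J|+e^\varepsilon(\rho+2)\le(1+3\varepsilon)(\rho+2)\le(1-2\varepsilon)\mathsf{OPT}+3.$$

Hence $F_z(x)\ge2\varepsilon\,\mathsf{OPT}-3\ge\varepsilon\,\mathsf{OPT}$, because $\varepsilon\,\mathsf{OPT}\ge\varepsilon^3r\ge\varepsilon^{-2}$. $\square$

For step 3 we need a counterpart of Lemma 2 for a cube so small that a typical sample may not be correctable into it. The proof adapts the change of variables and the determinant estimate in Barthe's proof of the reverse Brascamp–Lieb inequality [5].

**Lemma 7** *Let $W\subseteq\mathbb R^n$ have codimension $k$, and let $u\in\mathbb R^n$ be positive. Let $z$ be a centered Gaussian vector with $\mathbf Ez_i^2\le1$ for all $i$. Suppose $s\ge1$ and $b\ge60\,(k+\sum_iu_i)\,e^{-s^2/2}$. With probability at least $e^{-b}/2$, there is a $c\in W$ with*

$$\|z+c\|_\infty\le s+1/s\qquad\text{and}\qquad\|c\|_u^2\le2b.$$

**Proof:** Let $\mathcal C$ be the set of vectors for which such a $c$ exists. It is compact, convex and symmetric. Take $w$ and $V$ from Lemma 1, and let $\Pi$ be the $w$-orthogonal projection onto $V$. Each coordinate functional has norm at most $1$ on $V$. So every $w$-orthonormal basis $v^1,\dots,v^k$ of $V$ satisfies

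$$\sum_j(v_i^j)^2\le1\qquad\text{for all }i. \tag{10}$$

Let $\gamma$ be the standard Gaussian measure on $(V,\langle\cdot,\cdot\rangle_w)$. Draw $G\sim\gamma$ independently of $z$, and put $Z=z+G/s$. By (10), $\mathbf EG_i^2\le1$. Anderson's inequality [3] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian. Conditioning on $G$ therefore gives

$$\Pr[z\in\mathcal C]\ge\Pr[Z\in\mathcal C]. \tag{11}$$

Let $f$ be the odd function with $f'(a)=e^{-s(|a|-s)_+}$. Then $|f(a)|\le s+1/s$ and $|a-f(a)|\le(|a|-s)_+$. Apply $f$ coordinatewise, and define

$$\xi=Z-f(Z),\qquad\sigma_i=s(|Z_i|-s)_+,\qquad R=\sum_iw_i\big(\sigma_i+\tfrac12\sigma_i^2+|G_i|\sigma_i\big).$$

Note that $s|\xi_i|\le\sigma_i$. The $i$th bracket in $R$ is at most

$$(1+|G_i|)(e^{\sigma_i}-1)\le e^{2|G_i|}\,e^{s|z_i|-s^2}.$$

By independence, its expectation is at most $2e^2\cdot2e^{-s^2/2}\le30e^{-s^2/2}$. Thus $\mathbf ER\le b/2$, and $\Pr[R\le b]\ge1/2$.

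Now fix $z$, and consider the map $\Gamma:V\to V$ given by

$$\Gamma(G)=G-s\Pi\xi=s\Pi\big(f(z+G/s)-z\big).$$

Its derivative is $\Pi\operatorname{diag}(e^{-\sigma_i})$ restricted to $V$. This is self-adjoint and positive definite, so $\Gamma$ is injective. Take a $w$-orthonormal eigenbasis $v^j$ of the derivative. Jensen's inequality and (10) give

$$\det\Gamma'(G)=\prod_j\sum_iw_i(v_i^j)^2e^{-\sigma_i}\ge\exp\Big(-\sum_iw_i\sigma_i\Big).$$

Furthermore,

$$\tfrac12\|\Gamma(G)\|_w^2-\tfrac12\|G\|_w^2=\tfrac12s^2\|\Pi\xi\|_w^2-s\langle G,\xi\rangle_w\le\sum_iw_i\big(\tfrac12\sigma_i^2+|G_i|\sigma_i\big).$$

Let $\mathcal E_z=\{G:R\le b\}$. The last two estimates and the change of variables formula yield

$$\gamma(\Gamma(\mathcal E_z))\ge\int_{\mathcal E_z}e^{-R}\,d\gamma\ge e^{-b}\gamma(\mathcal E_z).$$

For $G\in\mathcal E_z$, the point $z+\Gamma(G)/s=Z-\Pi\xi$ lies in $\mathcal C$. Indeed, adding $c=\Pi\xi-\xi\in W$ to it gives $f(Z)$, and $\|c\|_u^2\le\|\xi\|_w^2\le2R/s^2\le2b$. Hence $\Pr[Z\in\mathcal C\mid z]\ge e^{-b}\gamma(\mathcal E_z)$. Averaging over $z$ and applying (11) completes the proof. $\square$

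**Lemma 8** *Assume (9), the hypothesis of Theorem 3, and $\rho>(1-5\varepsilon)\mathsf{OPT}$. With probability at least $e^{-r}$, one execution of step 3 records a point of value at least $(1-10\varepsilon)\rho/T^2$.*

**Proof:** The vector $z$ in step 3 has covariance $D^{-1/2}\psi(S)D^{-1/2}$, so $\mathbf Ez_i^2\le1$ by Lemma 5. Also $Lz=0$, because $\hat z_j=0$ whenever $\lambda_j\le1$.

Take a subspace of codimension at most $rt$ on which $A+\Delta$ is positive semidefinite. Let $W$ consist of those $c$ in this subspace with $\hat c_j=0$ for all $\lambda_j>3$. There are at most $\rho$ such indices $j$, so $W$ has codimension $k\le rt+\rho$. Put $u_i=3D_{ii}+\Delta_{ii}$. For $c\in W$,

$$\|c\|_P^2\le3\|c\|_D^2\le\|c\|_u^2\qquad\text{and}\qquad c^TLc=\|c\|_P^2-c^TAc\le\|c\|_u^2. \tag{12}$$

Since $\mathsf{OPT}\le r$,

$$k+\sum_iu_i\le rt+\rho+3(\rho+2)+rt\le4(rt+\rho).$$

By the choice of $s$, Lemma 7 applies with $b=\varepsilon^4r$. Note that $1\le b\le2\varepsilon^2\rho$, because $\rho\ge\mathsf{OPT}/2\ge\varepsilon^2r/2$.

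The event in Lemma 7 may be rare, so we must check that $Y=\|z\|_P^2$ can be large at the same time. The inequality $1+\lambda\ln\lambda\ge\lambda$ gives

$$\mathbf Ee^{-Y/2}=\prod_{\lambda_j>1}(1+\lambda_j\ln\lambda_j)^{-1/2}\le e^{-\rho/2}.$$

By Markov's inequality,

$$\Pr[Y\le(1-\varepsilon)\rho]\le e^{-\varepsilon\rho/2}\le e^{-b/(4\varepsilon)}\le e^{-b}/4.$$

So with probability at least $e^{-b}/4\ge e^{-r}$, we have $Y>(1-\varepsilon)\rho$ and the vector $c$ of Lemma 7 exists. Then $z+c$ is feasible in step 3. Using (12) and $2|z^TPc|\le\varepsilon Y+\|c\|_P^2/\varepsilon$, we obtain

$$F_z(z+c)=Y+2z^TPc-c^TLc\ge(1-\varepsilon)Y-2b(1+1/\varepsilon)\ge(1-10\varepsilon)\rho.$$

The maximizer $y$ has $y^TAy\ge F_z(y)\ge F_z(z+c)$, and dividing $y$ by $T$ divides its value by $T^2$. $\square$

**Proof of Theorem 3:** The running time is as claimed. For the scaling (9), either Lemma 6 or Lemma 8 applies. After $\lceil e^{2r}\rceil$ repetitions, the corresponding point has been recorded with probability at least $1-\exp(-e^r)\ge1-\varepsilon$.

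In the case of Lemma 6, its value is at least $\mathsf{OPT}/\ln t$. In the case of Lemma 8, put $\kappa=\rho/\mathsf{OPT}>1-5\varepsilon$. Since $\rho/r\le\kappa$,

$$T^2\le s^2+3\le2\ln t+8\ln\ln t+O(1)+2\kappa/t.$$

The ratio of $\mathsf{OPT}$ to the recorded value is then at most

$$\frac{T^2}{(1-10\varepsilon)\kappa}\le\frac{2\ln t+8\ln\ln t+O(1)}{1-15\varepsilon}+O(1)=2\ln t+O(\ln\ln t).$$

The best recorded point always has nonnegative value. Failure therefore costs at most a factor $1-\varepsilon$ in expectation, which adds $O(1)$ to the ratio. The final rounding preserves the expected value by (4). $\square$

## 5. Open problems

Theorems 1 and 2 determine the worst gap up to an additive constant as a function of the index. As a function of $n_-$, $n_+$ or $m$, they leave a doubly logarithmic additive term undetermined. At the other extreme, we do not know the exact gap for matrices with a single negative eigenvalue.

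We have no lower bound on the running time in Theorem 3. It would also be interesting to know the best constant factor achievable in time $f(n_-)\,\mathrm{poly}(n)$, and whether it reaches Nesterov's $2/\pi$.

Finally, the index is a global quantity. A direct sum of many instances of bounded index has bounded gap, although its index may be large. Is there an efficiently computable parameter that refines the index and does not grow under direct sums?
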